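# Exact Quadratic Liftings that Preserve the Global Dynamics of Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial differential equations become quadratic once suitable auxiliary variables are added, and much of quadratic model reduction and model inference rests on this fact. The lifted model, however, agrees with the original one only on an invariant manifold. Away from it, solutions may blow up even if the original system is globally stable.

We prove that this can always be avoided. For every polynomial system, we construct an exact quadratic lifting that is forward complete whenever the original system is. In that case, every lifted solution tracks an original solution at a prescribed exponential rate. Moreover, the lifted model is globally topologically equivalent to the product of the original system and a linear sink. Hence, global asymptotic stability, boundedness, trapping regions, and attractors are all preserved. No Lyapunov function or robustness assumption is needed. For fixed degree, the lifted dimension is linear in the number of states and monomials. Energy-preserving quadratic models cannot achieve this, even for the Chafee–Infante equation.

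**Novelty statement.**

- Every globally stable or bounded polynomial system has an exact quadratic lifting with the same property in the whole lifted space.
- Up to a linear sink, every forward complete polynomial phase portrait is a quadratic one.
- State-dependent damping of the lifting errors is realized with quadratic terms only.
- Bounded quadratic models that are not energy-preserving are parameterized without constraints.

## 1 Introduction

Quadratic models are a standard hypothesis in operator inference [1] and in sparse identification [2]. One reason is that they describe discretized fluid flows. Another is that every polynomial system can be made quadratic by adding monomials as new variables [3, 4]. This step, called lifting or quadratization, is widely used in model reduction [5, 6].

A model intended for long simulations should also be stable. Building on the trapping theorem of Schlegel and Noack [7], Goyal, Pontes Duff, and Benner [8] parameterized quadratic models that are globally stable or bounded by design. Their global guarantees require an energy-preserving nonlinearity. They applied the method to lifted Chafee–Infante data, and they named bounded models without energy preservation as a goal for future work. This raises a question that precedes any inference: *does a stable nonlinear system have an exact, globally stable quadratic model at all?*

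The classical liftings do not answer it. They prescribe the quadratic vector field only on the lifting manifold, whereas global stability concerns all initial states. Cai and Pogudin [9] showed that a quadratization can be chosen to keep the Jacobian Hurwitz at every equilibrium where it was so originally. Cai and Zardini [10] optimize the certified region of attraction of such liftings. Both results are local, and the survey of Kramer and Pogudin [11, Section 5] lists the preservation of global stability as open. The closest global result known to us is due to Shevchenko, Liu, and Liu [12, Theorem 2.4]. They reduce *homogeneous* fields of odd degree to homogeneous *cubic* fields while preserving Lyapunov stability and global asymptotic stability of the origin.

In this work, we answer the question for all polynomial systems and in degree two. The lifting that we construct preserves the entire phase portrait of a forward complete system. In particular, it covers chaotic attractors, non-hyperbolic equilibria, and globally stable systems without a polynomial Lyapunov function [13].

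Several ingredients are classical. Feeding back constraint violations goes back to Baumgarte [14] and underlies the stabilizers of [9]. Our tracking argument is the Lyapunov–Perron method, as used for inertial manifolds [15] and for linearization along invariant manifolds [16]. The new part is a quadratic system whose lifting errors decay at a rate that grows with the state, from every initial condition.

Section 2 fixes the setting and shows why the available model classes do not suffice. Section 3 introduces a lifting with constant damping, which handles strongly dissipative systems. Section 4 gives the general construction, and Section 5 contains the main theorem and its consequences. Section 6 treats the Chafee–Infante equation, and Section 7 concludes. The proof of the topological equivalence is given in the appendix.

## 2 Quadratic Models Obtained by Lifting

We consider a system

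$$\dot x=f(x),\qquad x\in\mathbb R^n, \tag{1}$$

with polynomial $f$ and flow $\varphi_t$. A *quadratization* of (1) consists of a polynomial map $\Phi:\mathbb R^n\to\mathbb R^N$, whose first $n$ components are $x$, and a quadratic model

$$\dot z=F(z)=Az+H(z\otimes z)+B,\qquad z\in\mathbb R^N, \tag{2}$$

such that $F(\Phi(x))=D\Phi(x)f(x)$. The *lifting manifold* $\mathcal M=\Phi(\mathbb R^n)$ is then invariant and carries the dynamics (1). For a solution $z(t)$ of (2), we write $x(t)$ for its first $n$ components.

A system is *forward complete* if all solutions exist for all $t\ge0$. An *attracting trapping region* is a compact, forward invariant set that every solution enters. A compact invariant set is *globally asymptotically stable* (GAS) if it is Lyapunov stable and attracts every solution. We use the Euclidean norm, and $C$ denotes a constant that may change from line to line.

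The globally stable models in [8] satisfy

$$z^\top QH(z\otimes z)=0\quad\text{for all } z,\qquad Q=Q^\top\succ0. \tag{3}$$

This condition excludes the simplest kind of nonlinear damping.

**Proposition 1.** *No quadratization of $\dot x=\pm x-x^3$, in any dimension, satisfies (3).*

*Proof.* Under (3), we have $|\frac{d}{dt}z^\top Qz|\le C(1+z^\top Qz)$. Hence, all solutions of (2) exist for all $t\in\mathbb R$, and they are real analytic. The first component of the solution starting at $\Phi(2)$ solves the scalar equation near $t=0$, and thus on all of $\mathbb R$. But the scalar solution with $x(0)=2$ blows up in finite backward time. ∎

**Remark 1.** Tuning the usual lifting does not help either. All quadratizations of $\dot x=-x-x^3$ with $\Phi(x)=(x,x^2)$ have the form [10, Example 2.5]

$$\dot x=-x-xz_2+c_1(z_2-x^2),\qquad \dot z_2=-2z_2-2z_2^2+c_2(z_2-x^2).$$

Put $\omega=-z_2$ and $\theta=x/\omega$. For bounded $\theta$ and large $\omega$,

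$$\dot\omega=(2+c_2\theta^2)\omega^2+O(\omega),\qquad \dot\theta=-\omega\theta(1+c_1\theta+c_2\theta^2)+O(1).$$

For small $\theta_0$ and large $\omega_0$, the region $\{|\theta|\le\theta_0,\ \omega\ge\omega_0\}$ is forward invariant, and $\dot\omega\ge\omega^2$ there. Thus, every choice of $c_1,c_2$ admits blow-up.

## 3 Liftings with Constant Damping

### 3.1 Moment functionals

We regard the lifted variables as moments of a signed distribution. Let $\mathcal P$ be the span of a finite set of monomials in $Y=(Y_1,\dots,Y_j)$ that contains every $Y_i$ and all divisors of its members. A *moment functional* is a linear map $L:\mathcal P\to\mathbb R$ with $L(1)=1$. No positivity is required, and $L$ acts on vectors componentwise. Its coordinates are the numbers $L(Y^\alpha)$ with $\alpha\ne0$.

We define the mean, the centered functional, and the central moments by

$$m=L(Y),\qquad \bar L(g)=L\big(g(Y-m)\big),\qquad \kappa_\alpha=\bar L(Y^\alpha)\quad(|\alpha|\ge2).$$

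The change of coordinates $L\mapsto(m,\kappa)$ is triangular, so it is polynomial with a polynomial inverse. We have $\kappa=0$ exactly when $L$ is evaluation at $m$. For every $g\in\mathcal P$ and every point $y$, Taylor's formula gives

$$L(g)=g(y)+\sum_{\alpha\ne0}L\big((Y-y)^\alpha\big)\frac{\partial^\alpha g(y)}{\alpha!}. \tag{4}$$

**Lemma 1.** *Let $b(t)$ be a vector and $M(t)$ a matrix such that $\nabla g\cdot MY\in\mathcal P$ for all $g\in\mathcal P$. Suppose that*

$$\tfrac{d}{dt}L(g)=L\big(\nabla g\cdot(b+MY)\big),\qquad g\in\mathcal P. \tag{5}$$

*Then $\dot m=b+Mm$ and $\frac{d}{dt}\bar L(g)=\bar L(\nabla g\cdot MY)$. If $b$ and $M$ are affine functions of a state that includes $L$, then (5) is quadratic in that state.*

*Proof.* Taking $g=Y_i$ gives the equation for $m$. Therefore,

$$\tfrac{d}{dt}L\big(g(Y-m)\big)=L\big(\nabla g(Y-m)\cdot(b+MY-\dot m)\big)=L\big(\nabla g(Y-m)\cdot M(Y-m)\big).$$

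Finally, the right-hand side of (5) is bilinear in $(b,M)$ and $L$. ∎

### 3.2 Trapping regions for strongly dissipative systems

Let $\mathcal P$ contain the components of $f$, put $x=L(Y)$, and fix $\lambda>0$. Consider the quadratic model

$$\tfrac{d}{dt}L(g)=L\big(\nabla g\cdot[L(f)-\lambda(Y-x)]\big),\qquad g\in\mathcal P. \tag{6}$$

By Lemma 1 and (4), it reads

$$\dot x=f(x)+\sum_{|\alpha|\ge2}\kappa_\alpha\frac{\partial^\alpha f(x)}{\alpha!},\qquad \dot\kappa_\alpha=-|\alpha|\lambda\,\kappa_\alpha. \tag{7}$$

Thus, (6) is a quadratization with $\mathcal M=\{\kappa=0\}$. It uses the classical monomial variables, but its lifting errors obey a linear equation globally.

**Proposition 2.** *Let $f$ have degree $D\ge3$, and assume that $x^\top f(x)\le c_0-c_1|x|^{D+1}$ with $c_1>0$. Then (6) has an attracting trapping region, and all its compact invariant sets lie in $\mathcal M$.*

*Proof.* From (7), we obtain

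$$\tfrac12\tfrac{d}{dt}|x|^2\le c_0-c_1|x|^{D+1}+C|\kappa|(1+|x|^{D-1}).$$

For bounded $\kappa$ and large $|x|$, the right-hand side is at most $-1$. Hence, all solutions are bounded, and $\{|x|\le R,\ |\kappa|\le1\}$ is an attracting trapping region for large $R$. A solution with $\kappa\neq0$ cannot be bounded on $(-\infty,0]$. ∎

### 3.3 Boundedness-informed learning

Let $D\ge3$ be odd, let $g$ be any polynomial map of degree less than $D$, and let $\theta\in\mathbb R$. The field

$$f(x)=g(x)-e^\theta(x_1^D,\dots,x_n^D)^\top$$

satisfies the hypothesis of Proposition 2. Inserting it into (6) gives an unconstrained parameterization of quadratic models with attracting trapping regions. The lifting map consists of fixed monomials, and the operators are affine in $e^\theta$ and the coefficients of $g$.

**Remark 2.** Constant damping is not enough in general. The origin is GAS for

$$\dot x_1=-x_1,\qquad \dot x_2=-x_2-x_1^2x_2^3.$$

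Start (7) with $x_1=0$, $\kappa_{(2,0)}=-1$, and all other central moments zero. Then $\dot x_2=-x_2+e^{-2\lambda t}x_2^3$, which blows up if $x_2(0)^2>1+\lambda$.

## 4 Liftings with State-Dependent Damping

Remark 2 suggests replacing $\lambda$ by a gain $K$ that grows with $x$. Two difficulties arise. First, the product of $K$ and the mean makes (5) cubic. We therefore add a variable $p$ that tracks this product. Second, a gain computed from signed moments can be arbitrarily negative. We therefore compute it from a separate functional with constant damping, whose errors are known explicitly.

### 4.1 Construction

Let $d\ge2$ be an even integer with $\deg f\le d$, and fix $\lambda>0$. Define

$$q(x)=1+\sum_{i=1}^nx_i^d,\qquad \rho(x)=\gamma q(x),\qquad k(x)=8\rho(x).$$

Every polynomial of degree at most $jd$ is $O(q^j)$. Hence, we can choose $\gamma\ge\max\{1,\lambda\}$ so that, for all $x$,

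$$\sup_{|h|\le1}\|Df(x+h)\|\le\rho(x),\qquad |\nabla q(x)|\le\rho(x),\qquad |\nabla q(x)\cdot f(x)|\le\rho(x)q(x). \tag{8}$$

Let $Y=(X,V,Z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ be formal variables, and put

$$G(Y)=Df(X)V-Z\big(V-f(X)\big).$$

The lifted state $z=(S,L,W,p)$ consists of

- a moment functional $S$ on the span $\mathcal P_S$ of the monomials $X_i^jV_i^l$ with $1\le i\le n$ and $j+l\le d$;
- a moment functional $L$ on the span $\mathcal P_L$ of the variables $Y_i$ and all divisors of the monomials of $G$;
- a scalar $W$ and a vector $p\in\mathbb R^{2n+1}$.

The following quantities are affine functions of $z$:

$$x=S(X),\qquad v=S(V),\qquad K=S(k(X)),\qquad K_1=S(\nabla k(X)\cdot V),$$

$$a=L(G),\qquad y=(x,v,K),\qquad u=(v,a,K_1),\qquad \eta=L(Y)-y.$$

We list $x$ first among the coordinates of $z$. The lifted model is

$$
\begin{aligned}
\tfrac{d}{dt}S(g)&=S\big(\nabla_Xg\cdot V+\nabla_Vg\cdot[a-3\lambda(V-v)-2\lambda^2(X-x)]\big), && g\in\mathcal P_S,\\
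\tfrac{d}{dt}L(g)&=L\big(\nabla g\cdot[u+p-2KY]\big), && g\in\mathcal P_L,\\
\dot W&=2KK_1-\lambda(W-K^2),\\
\dot p&=2K_1y+2Ku+(K_1-W-1)\eta.
\end{aligned}\tag{9}
$$

The first two lines have the form (5), so the model is quadratic.

If $f$ contains $\nu$ distinct monomials, then $G$ contains at most $(d+1)\nu+n$. Each of these has at most $2^{d+1}$ divisors. Hence, $N\le C_d(n+\nu)$, where $C_d$ depends only on $d$.

### 4.2 Characterization of the lifting errors

Let $\kappa$ denote the central moments of $L$. We introduce

$$\delta=v-f(x),\qquad \epsilon=W-K^2,\qquad \sigma=p-2Ky-K\eta,\qquad \xi=(\eta,\sigma,\kappa).$$

Furthermore, let $s$ collect $\epsilon$ and the numbers

$$s_{ijl}=\bar S\big((V_i+2\lambda X_i)^j(V_i+\lambda X_i)^l\big),\qquad 2\le j+l\le d.$$

The $s_{ijl}$ are an invertible linear transform of the central moments of $S$.

**Lemma 2.** *The map $z\mapsto(x,s,\delta,\xi)$ is polynomial with a polynomial inverse. It transforms (9) into*

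$$
\begin{aligned}
\dot x&=f(x)+\delta, & \dot s&=-\Lambda s, & \dot\delta&=-K\delta+R,\\
\dot\eta&=-K\eta+\sigma, & \dot\sigma&=-K\sigma-(1+\epsilon)\eta, & \dot\kappa_\alpha&=-2|\alpha|K\kappa_\alpha,
\end{aligned}\tag{10}
$$

*where $\Lambda$ is constant and diagonal with entries at least $\lambda$. Moreover:*

*(a) $K=8\rho(x)+K_0(x,s)$, where $K_0$ is linear in $s$ and has degree at most $d-2$ in $x$.*

*(b) $R=R_0(x,s,\xi)+R_1(x,\xi)\delta$, where the polynomials $R_0$ and $R_1$ vanish for $\xi=0$. Their degrees in $x$ are at most $2d$ and $d$, respectively.*

*Proof.* From $(x,s,\delta,\xi)$, we recover polynomially, in this order, $v$, $S$, $K$, $W$, $L$, and $p$. This proves the first claim.

The first line of (9), applied to $X_i$, $V_i$, and $k(X)$, gives $\dot y=u$. In particular, $\dot x=f(x)+\delta$. The linear part of the transport field in that line is $(V,-3\lambda V-2\lambda^2X)$. Differentiation along it multiplies $V_i+2\lambda X_i$ by $-\lambda$ and $V_i+\lambda X_i$ by $-2\lambda$. Lemma 1 thus yields $\dot s_{ijl}=-(j+2l)\lambda s_{ijl}$. Since $\dot K=K_1$, we also have $\dot\epsilon=-\lambda\epsilon$.

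Applied to $L$, Lemma 1 gives the equation for $\kappa$ and

$$\dot\eta=p-2K(y+\eta)=\sigma-K\eta.$$

Consequently,

$$\dot\sigma=\dot p-2K_1y-2Ku-K_1\eta-K\dot\eta=-(W+1)\eta-K\sigma+K^2\eta,$$

which is the stated equation. Next, $\dot\delta=a-Df(x)v=-K\delta+R$ with $R=L(G)-G(y)$.

Part (a) is (4) for $S$ and $k$, expanded at the mean. For (b), we apply (4) to $L$ and $G$ at $y$. For $\alpha\ne0$, the factor $L((Y-y)^\alpha)=\bar L((Y+\eta)^\alpha)$ is a polynomial in $(\eta,\kappa)$ without constant term. The factor $\partial^\alpha G$ is affine in $(V,Z)$, with coefficients of degree at most $d$ in $X$. Substituting $y=(x,f(x)+\delta,K)$ proves (b). ∎

By Lemma 2, the set $\mathcal M=\{s=0,\ \delta=0,\ \xi=0\}$ is an invariant polynomial graph over $x$ that carries (1). Hence, (9) is a quadratization.

The next lemma shows that the errors $\delta$ and $\xi$ decay faster than the state can grow.

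**Lemma 3.** *Let $z(t)$, $0\le t<T$, be any maximal solution of (9), and put $\tau(t)=\int_0^t\rho(x(t'))\,dt'$. There is a constant $C$, depending on $z(0)$, such that*

$$|s|\le Ce^{-\lambda t},\qquad q(x)\le Ce^{\tau},\qquad |\xi|\le Ce^{-7\tau},\qquad |\delta|\le Ce^{-6\tau}. \tag{11}$$

*Moreover, $\tau(t)\to\infty$ as $t\to T$.*

*Proof.* The bound on $s$ is immediate. By Lemma 2(a) and Young's inequality,

$$|K_0|\le C|s|\,q^{1-2/d}\le\rho+C|s|^{d/2}.$$

Thus, $K\ge7\rho-\beta(t)$ with the integrable function $\beta(t)=Ce^{-\lambda t}$. From (10), we obtain

$$\tfrac{d}{dt}\big(|\eta|^2+|\sigma|^2\big)\le(-2K+|\epsilon|)\big(|\eta|^2+|\sigma|^2\big).$$

Together with the equation for $\kappa$, this proves the bound on $\xi$.

Put $\chi=q(x)+|\delta|$. Since $s$ and $\xi$ are bounded, Lemma 2(b) gives $|R|\le C|\xi|q\chi\le C\rho e^{-7\tau}\chi$. Using (8), we find, for almost all $t$,

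$$\tfrac{d}{dt}q(x)\le\rho\chi,\qquad \tfrac{d}{dt}|\delta|\le(\beta-7\rho)|\delta|+C\rho e^{-7\tau}\chi. \tag{12}$$

Hence, $\dot\chi\le(\rho+\beta+C\rho e^{-7\tau})\chi$. Because $\int_0^T\rho e^{-7\tau}dt\le1/7$, Gronwall's inequality yields $\chi\le Ce^\tau$. Inserting this into (12) gives

$$\tfrac{d}{dt}\big(e^{7\tau}|\delta|\big)\le\beta e^{7\tau}|\delta|+C\rho e^{\tau}.$$

Therefore, $e^{7\tau}|\delta|\le Ce^\tau$, which completes (11).

If $T=\infty$, then $\tau(t)\ge t\to\infty$. If $T<\infty$ and $\tau$ were bounded, then (11) would bound $z$, contradicting maximality. ∎

## 5 Global Dynamics of the Lifted Model

### 5.1 Tracking and topological equivalence

An error that decays as in (11) can be removed by correcting the initial condition.

**Lemma 4.** *Let $x:[t_0,T)\to\mathbb R^n$ be continuously differentiable, and suppose that $\tau(t)=\int_{t_0}^t\rho(x(t'))\,dt'\to\infty$ as $t\to T$. Assume that $|\dot x-f(x)|\le ce^{-5\tau}$ with $0<c\le1$. Then there is exactly one solution $\bar x$ of (1) on $[t_0,T)$ with $|\bar x-x|\le ce^{-5\tau}$.*

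*Proof.* Consider the continuous functions $h$ with $|h|\le ce^{-5\tau}$, equipped with the complete metric $\sup e^{5\tau}|h_1-h_2|$. For such $h$, the function $x+h$ solves (1) exactly when $h$ is a fixed point of

$$(\mathcal Th)(t)=-\int_t^T\big(f(x+h)-\dot x\big)\,dt'.$$

By (8) and $\rho\ge1$, the integrand is bounded by $2c\rho e^{-5\tau}$. Furthermore, $\int_t^T\rho e^{-5\tau}dt'=e^{-5\tau(t)}/5$. Thus, $\mathcal T$ maps the space into itself. Again by (8), it is a contraction with constant $1/5$. ∎

We can now state the main result.

**Theorem 1.** *Let $f$ be a polynomial vector field on $\mathbb R^n$ with $\nu$ distinct monomials and degree at most $d$, where $d\geq2$ is even, and let $\lambda>0$. Then (9) is a quadratization of (1) of dimension $N\le C_d(n+\nu)$. It is forward complete if and only if (1) is. In that case, the following statements hold.*

*(a) For every solution $z(t)$ of (9), there are $t_0\ge0$ and a solution $\bar x$ of (1) on $[t_0,\infty)$ such that*

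$$|x(t)-\bar x(t)|\le Ce^{-\lambda t}.$$

*If $\bar x$ is bounded, then also $|z(t)-\Phi(\bar x(t))|\le Ce^{-\lambda t}$.*

*(b) There is a homeomorphism $\Psi:\mathbb R^N\to\mathbb R^n\times\mathbb R^{N-n}$ with $\Psi(\Phi(x))=(x,0)$ that maps the oriented orbits of (9) onto those of*

$$\dot x=f(x),\qquad \dot\zeta=-\lambda\zeta. \tag{13}$$

*It preserves time on a forward invariant neighborhood of $\mathcal M$ that every solution enters.*

*Proof.* The first assertion was shown in Section 4. If (9) is forward complete, then so is its restriction (1).

Conversely, let (1) be forward complete, and let $z$ be a maximal solution of (9) on $[0,T)$. By Lemma 3, we can choose $t_0$ so close to $T$ that Lemma 4 applies on $[t_0,T)$. This gives a solution $\bar x$ of (1) with $|\bar x-x|\le Ce^{-5\tau}$.

Suppose that $T<\infty$. Then $\bar x$ is bounded on $[t_0,T)$ by forward completeness. Hence, $x$ and $\tau$ are bounded, which contradicts Lemma 3. Thus, $T=\infty$.

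Since $\tau(t)\ge\lambda t$, the quantities $x-\bar x$, $s$, $\delta$, and $\xi$ are all $O(e^{-\lambda t})$. As $z$ is a polynomial in $(x,s,\delta,\xi)$, this proves (a). Part (b) is proved in the appendix. ∎

### 5.2 Stability guarantees

**Corollary 1.** *For every polynomial system (1), the quadratization (9) has the following properties.*

*(a) All solutions of (9) are bounded for $t\ge0$ if and only if all solutions of (1) are.*

*(b) The model (9) has an attracting trapping region if and only if (1) has one.*

*(c) A compact invariant set $\mathcal A$ is GAS for (1) if and only if $\Phi(\mathcal A)$ is GAS for (9).*

*(d) If (1) is forward complete, then the compact invariant sets of (9) are exactly the images under $\Phi$ of those of (1).*

*Proof.* In (a)–(c), the property of (9) implies that of (1) by restriction to $\mathcal M$. Conversely, each property of (1) implies forward completeness, and it passes to the product (13). For (b), take the product of the trapping region with a closed ball. All three properties are invariant under homeomorphisms that preserve oriented orbits, so Theorem 1(b) applies. For (d), note that the compact invariant sets of (13) lie in $\{\zeta=0\}$. ∎

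Saturating nonlinearities can be included by one preliminary step.

**Corollary 2.** *Let $f=f_1/f_0$, where $f_1$ is a polynomial map and $f_0$ is a positive polynomial on $\mathbb R^n$. Then (1) has a quadratization, with a rational map $\Phi$, for which Corollary 1(a)–(c) hold.*

*Proof.* By the Łojasiewicz inequality, $1/f_0$ grows at most polynomially. Consider the polynomial system

$$\dot x=\omega f_1,\qquad \dot\omega=-\omega^3\,\nabla f_0\cdot f_1-c(1+\omega^2)(1+|x|^2)^j(f_0\omega-1).$$

In the global coordinates $x$ and $\theta=f_0\omega-1$, it reads

$$\dot x=(1+\theta)f(x),\qquad \dot\theta=-\Gamma\theta,\qquad \Gamma=\omega^2\nabla f_0\cdot f_1+cf_0(1+\omega^2)(1+|x|^2)^j.$$

Choose $c$ and $j$ so large that $\Gamma\ge1+|f|$. While $|\theta|\ge1/2$, we have $|\dot x|\le-3\frac{d}{dt}|\theta|$, so $x$ moves by at most $3|\theta(0)|$. Afterwards, $x$ follows an orbit of (1) with a speed factor in $[1/2,3/2]$, and $\theta$ decays exponentially. Hence, each of the properties in (a)–(c) holds for this system exactly when it holds for (1). Now apply Corollary 1. ∎

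We add three observations.

- For fixed $\gamma$, $\lambda$, and monomial support, the operators in (9) are affine in the coefficients of $f$. The lifted state is a fixed polynomial function of $x$ and $\dot x$. Thus, a polynomial model learned with a stability guarantee, for example as in [17], yields a quadratic model with the same guarantee once $\gamma$ satisfies (8).
- The map $\Psi$ cannot be polynomial in general. For $f=-x-x^3$, its first component $\pi$ would satisfy $\nabla\pi\cdot F=-\pi-\pi^3$. This forces $3\deg\pi\le\deg\pi+1$, which is impossible for nonconstant $\pi$.
- The guarantees concern the lifted model itself. They need not survive a subsequent Galerkin projection.

## 6 Chafee–Infante Example

We return to the example used in [8]. A finite difference discretization with Neumann boundary conditions gives

$$\dot x=A_hx-x^3,\qquad A_h=I+\Delta_h, \tag{14}$$

where $\Delta_h$ is the discrete Laplacian and all products are componentwise. Spatially constant solutions obey $\dot x=x-x^3$. By the proof of Proposition 1, no quadratization of (14) satisfies (3).

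In contrast, the lifting (6) with $z_2=x^2$ and $z_3=x^3$ is

$$
\begin{aligned}
\dot x&=A_hx-z_3,\\
\dot z_2&=2x\,(A_hx-z_3+\lambda x)-2\lambda z_2,\\
\dot z_3&=3z_2\,(A_hx-z_3+\lambda x)-3\lambda z_3.
\end{aligned}\tag{15}
$$

With $\kappa_2=z_2-x^2$ and $\kappa_3=z_3-3xz_2+2x^3$, this becomes

$$\dot x=A_hx-x^3-3\kappa_2x-\kappa_3,\qquad \dot\kappa_2=-2\lambda\kappa_2,\qquad \dot\kappa_3=-3\lambda\kappa_3.$$

By Proposition 2, the model (15) has an attracting trapping region for every $\lambda>0$ and every matrix $A_h$. Its global attractor is the lift of the global attractor of (14).

For $n=1$ and $A_h=-1$, the last display shows that the origin of (15) is GAS. One further variable thus removes the blow-up found in Remark 1.

## 7 Conclusions

We have shown that restricting to quadratic models loses none of the global dynamics of forward complete polynomial systems. An explicit lifting reproduces the phase portrait up to a linear sink, and hence preserves global stability, boundedness, and attractors. This settles the global stability problem for quadratizations raised in [11]. It also supplies bounded quadratic models beyond the energy-preserving class, as sought in [8].

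We have not minimized the lifted dimension or tested the models numerically, and the gain in (9) can make them stiff. Systems with inputs, and projections that retain the structure (10), remain to be studied.

## References

1. B. Peherstorfer, K. Willcox, Data-driven operator inference for nonintrusive projection-based model reduction, *Comput. Methods Appl. Mech. Engrg.* 306 (2016).
2. S. L. Brunton, J. L. Proctor, J. N. Kutz, Discovering governing equations from data by sparse identification of nonlinear dynamical systems, *Proc. Natl. Acad. Sci.* 113 (2016).
3. E. H. Kerner, Universal formats for nonlinear ordinary differential systems, *J. Math. Phys.* 22 (1981).
4. D. C. Carothers, G. E. Parker, J. S. Sochacki, P. G. Warne, Some properties of solutions to polynomial systems of differential equations, *Electron. J. Differential Equations* (2005).
5. C. Gu, QLMOR: A projection-based nonlinear model order reduction approach using quadratic-linear representation of nonlinear systems, *IEEE Trans. Comput.-Aided Design* 30 (2011).
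6. E. Qian, B. Kramer, B. Peherstorfer, K. Willcox, Lift & Learn: Physics-informed machine learning for large-scale nonlinear dynamical systems, *Physica D* 406 (2020).
7. M. Schlegel, B. R. Noack, On long-term boundedness of Galerkin models, *J. Fluid Mech.* 765 (2015).
8. P. Goyal, I. Pontes Duff, P. Benner, Guaranteed stable quadratic models and their applications in SINDy and operator inference, *Physica D* 483 (2025); arXiv:2308.13819.
9. Y. Cai, G. Pogudin, Dissipative quadratizations of polynomial ODE systems, arXiv:2311.02508.
10. Y. Cai, G. Zardini, Optimizing Lyapunov certificates via stability-preserving quadratization for polynomial systems, arXiv:2609.18871.
11. B. Kramer, G. Pogudin, Discovering polynomial and quadratic structure in nonlinear ordinary differential equations, arXiv:2502.10005.
12. I. O. Shevchenko, J. Liu, X. Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434.
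13. A. A. Ahmadi, M. Krstic, P. A. Parrilo, A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function, *Proc. IEEE Conf. Decision and Control* (2011).
14. J. Baumgarte, Stabilization of constraints and integrals of motion in dynamical systems, *Comput. Methods Appl. Mech. Engrg.* 1 (1972).
15. C. Foias, G. R. Sell, E. S. Titi, Exponential tracking and approximation of inertial manifolds for dissipative nonlinear equations, *J. Dynam. Differential Equations* 1 (1989).
16. K. J. Palmer, Linearization near an integral manifold, *J. Math. Anal. Appl.* 51 (1975).
17. A. Alcalde, G. Fantuzzi, Data-driven discovery of polynomial ODEs with provably bounded solutions, arXiv:2604.26933.
18. D. Angeli, E. D. Sontag, Forward completeness, unboundedness observability, and their Lyapunov characterizations, *Systems Control Lett.* 38 (1999).

## A Appendix

We prove Theorem 1(b). Throughout, (1) is forward complete. Hence, so is (9), and we denote its flow by $\mathcal F_t$.

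For a constant $\mu\ge1$, we put

$$\hat\xi=\mu q(x)\xi,\qquad w=(\delta,\hat\xi),\qquad \zeta=(s,w).$$

Then $(x,\zeta)$ are smooth global coordinates, and $\mathcal M=\{\zeta=0\}$. We write the equation for $w$ as $\dot w=\Omega(x,s,w)$, where $\Omega(x,s,0)=0$. We first obtain estimates that are uniform along the noncompact manifold $\mathcal M$.

**Lemma 5.** *There are $\mu\ge1$ and $r\in(0,1]$ such that, on $U=\{|\zeta|\le r\}$,*

$$\tfrac12\big(D_w\Omega+D_w\Omega^\top\big)\preceq-5\rho(x)I,\qquad \|D_x\Omega\|\le\tfrac12\rho(x). \tag{16}$$

*Moreover, $\frac45\rho(x)\le\rho(x')\le2\rho(x)$ whenever $|x-x'|\le r$.*

*Proof.* Let $\mathcal B$ be the algebra of functions $P(x)/q(x)^j$ with $P$ polynomial and $\deg P\le jd$. Its members are bounded, and it is closed under differentiation.

The equation for $\hat\xi$ is that for $\xi$ in (10), with the additional term $q^{-1}\big(\nabla q\cdot(f+\delta)\big)\hat\xi$. Every monomial of $R$ contains a component of $\xi=\hat\xi/(\mu q)$. Thus, by Lemma 2, $\Omega/q$ is a polynomial in $\zeta$ with coefficients in $\mathcal B$. The same then holds for $D_w\Omega/q$ and $D_x\Omega/q$.

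At $\zeta=0$, we have $D_x\Omega=0$, and $D_w\Omega$ is block triangular. Its $\delta$-block is $-8\rho I$. By (8) and (10), the symmetric part of its $\hat\xi$-block is at most $-7\rho I$. The off-diagonal block is $(\mu q)^{-1}D_\xi R_0(x,0,0)$. Its norm is at most $Cq/\mu$, with $C$ independent of $\mu$. Fix $\mu$ so that this is at most $\rho$. Then the symmetric part of $D_w\Omega$ is at most $-6\rho I$ at $\zeta=0$.

On $U$, the matrices $D_w\Omega/q$ and $D_x\Omega/q$ differ from their values at $\zeta=0$ by $O(r)$, uniformly in $x$. This proves (16) for small $r$. The last claim holds for small $r$ because $\nabla q/q$ is bounded. ∎

On $U$, (16) gives $w\cdot\dot w\le-5\rho|w|^2$. Hence, $U$ is forward invariant, and solutions starting in $U$ satisfy

$$|\zeta(t)|\le e^{-\lambda t}|\zeta(0)|,\qquad |\delta(t)|\le re^{-5\tau(t)}. \tag{17}$$

By (11), every solution enters $U$. By Lemma 4, each $z\in U$ determines a unique point $\pi(z)\in\mathbb R^n$ with

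$$|\varphi_t(\pi(z))-x(t)|\le re^{-5\tau(t)}\qquad\text{for all }t\ge0. \tag{18}$$

**Lemma 6.** *The map $\Theta=(\pi,\zeta)$ is a homeomorphism from $U$ onto $\mathbb R^n\times\{|\zeta|\le r\}$. It satisfies $\Theta(\Phi(x))=(x,0)$, and $\pi\circ\mathcal F_t=\varphi_t\circ\pi$ for $t\ge0$.*

*Proof.* Both identities follow from the uniqueness in (18). If $z_j\to z$, then $\pi(z_j)$ is bounded, and each of its limit points satisfies (18) for $z$. Thus, $\pi$ is continuous.

For injectivity, suppose that $\Theta(z_1)=\Theta(z_2)$. The two solutions have the same component $s(t)$ and track the same solution $\bar x(t)$. Put $\bar\rho=\rho(\bar x)$ and $\bar\tau=\int_0^t\bar\rho\,dt'$. Let $\Delta x$ and $\Delta w$ be the differences of their components.

Both $x$-components stay within distance $r$ of $\bar x$. By (18) and Lemma 5, $|\Delta x|\le2re^{-4\bar\tau}$. Applying (8) and (16) along the segment joining the two solutions gives

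$$\Delta x\cdot\Delta\dot x\ge-\bar\rho\big(|\Delta x|^2+|\Delta x||\Delta w|\big),\qquad \Delta w\cdot\Delta\dot w\le\bar\rho\big(|\Delta x||\Delta w|-4|\Delta w|^2\big).$$

Hence, $J=|\Delta x|^2-|\Delta w|^2$ satisfies

$$\tfrac12\dot J\ge-\bar\rho\big(2|\Delta x|^2-3|\Delta w|^2\big)\ge-2\bar\rho J.$$

Since $\Delta w(0)=0$, it follows that

$$|\Delta x(0)|^2=J(0)\le e^{4\bar\tau}J(t)\le4r^2e^{-4\bar\tau}\to0.$$

Thus, $z_1=z_2$.

For surjectivity, fix $(\bar x,\zeta)$ with $|\zeta|\le r$. By (18), the map $x\mapsto\bar x+x-\pi(x,\zeta)$ sends the closed ball of radius $r$ about $\bar x$ into itself. By Brouwer's theorem, it has a fixed point, and there $\pi(x,\zeta)=\bar x$.

Finally, $|\pi-x|\le r$ shows that $\Theta$ is proper. It is therefore a homeomorphism. ∎

*Proof of Theorem 1(b).* We use the following result of Angeli and Sontag [18]: a forward complete system (1) admits a smooth proper function $E\ge0$ with $\nabla E\cdot f\le E$. Then $\omega=(1+E)^{\lambda/2}\ge1$ is proper and satisfies $\nabla\omega\cdot f\le\frac\lambda2\omega$.

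We identify $U$ with $\mathbb R^n\times\{|\zeta|\le r\}$ through $\Theta$, and write its points as $(\bar x,\zeta)$. On this set, both (9) and (13) move $\bar x$ by $\varphi_t$, and both contract $|\zeta|$ at least at the rate $\lambda$. Define

$$\ell=\omega(\bar x)|\zeta|,\qquad U_0=\{\ell\le r/2\},\qquad \Sigma=\{\ell=r/2\}.$$

Along both flows, $\ell(t)\le e^{-\lambda t/2}\ell(0)$ in $U$. Thus, $U_0$ is a closed, forward invariant neighborhood of $\mathcal M$. It lies in the interior of $U$, and every solution enters it.

*A common cross-section.* For either flow, every orbit outside $\{\zeta=0\}$ meets $\Sigma$ exactly once. It meets $\Sigma$ at most once because $\ell$ decreases strictly. A solution starting outside $U_0$ crosses $\Sigma$ when it enters $U_0$.

Now consider a solution starting in $U_0$ with $\zeta(0)\ne0$, and follow it backward in time. While it remains in $U_0$, we have $|\zeta|\ge|\zeta(0)|$, and hence $\omega(\bar x)\le r/(2|\zeta(0)|)$. It therefore stays in a compact set and can be continued. Since $\ell$ grows exponentially in backward time, it reaches $\Sigma$.

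In both cases, the crossing time depends continuously on the initial point, because $\ell$ decreases strictly through the level $r/2$.

*Definition of $\Psi$.* For $\varsigma\in\Sigma$ and $t\ge0$, put $\Gamma(\varsigma,t)=\mathcal F_t(\varsigma)$. For $t\le0$, use instead the flow of $F/(1+|F|)$, which is complete and has the same oriented orbits. By the previous step, $\Gamma$ is a homeomorphism from $\Sigma\times\mathbb R$ onto $\mathbb R^N\setminus\mathcal M$.

Define $\Gamma'$ in the same way for (13). Set $\Psi=\Gamma'\circ\Gamma^{-1}$ outside $\mathcal M$, and $\Psi(\Phi(x))=(x,0)$. Then $\Psi$ is a bijection that maps oriented orbits onto oriented orbits and preserves time on $U_0$. It is a homeomorphism outside $\mathcal M$.

*Continuity at $\mathcal M$.* Let $\varsigma=(\bar x_0,\zeta_0)\in\Sigma$ and $t\ge0$. Then

$$\Gamma(\varsigma,t)=(\varphi_t(\bar x_0),\zeta),\qquad \Gamma'(\varsigma,t)=(\varphi_t(\bar x_0),\zeta'),\qquad 0<|\zeta|,|\zeta'|\le\frac{re^{-\lambda t}}{2\omega(\bar x_0)}.$$

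In particular, $\Psi$ leaves $\bar x$ unchanged on $U_0$. Suppose that, along a sequence, one of $|\zeta|$ and $|\zeta'|$ is bounded away from zero. Then $(\varsigma,t)$ stays in a compact subset of $\Sigma\times[0,\infty)$, so the other is bounded away from zero as well. Hence, $\zeta\to0$ if and only if $\zeta'\to0$. Both $\Psi$ and $\Psi^{-1}$ are therefore continuous at $\{\zeta=0\}$, which completes the proof. ∎
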